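# THE PRICE OF AUTONOMY IN MULTI-SERVER LEARNING WITH FREE ENTRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients choose among competing servers and prefer large crowds, a poor incumbent model can survive because nobody wants to leave first. We determine the cost of this effect in a multi-server model. Clients revise their choices asynchronously and may found servers, and servers train and retire at fixed rates. Each decision weighs model loss against crowd size through a random autonomy level, which is below $x$ with probability of order $x^a$. We assume losses comparable to squared distances, which includes smooth strongly convex losses with arbitrary heterogeneity. Up to training error, the worst-case ratio of expected system cost to the global optimum for $N$ clients is $\Theta(N^{1-1/a})$ for $a>1$, $\Theta(\log N)$ for $a=1$, and $N^{1-a}$ up to a logarithm for $a<1$. The upper bounds hold from every initial state, after logarithmically many decisions per client, in any dimension. Thus exactly one exponent avoids a polynomial loss. For clients with a common autonomy level, a lottery rebate with a per-server budget independent of $N$ achieves ratio $O(\log N)$, whereas every deterministic price that is nonincreasing in crowd size has worst-case ratio $\Omega(\sqrt N)$.

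## 1 INTRODUCTION

In federated learning, clients share the work of training a model (McMahan et al., 2017). When their data differ, one model may serve them poorly, and several servers may compete for them. An efficient system must then determine how many models to maintain and who should use each. This clustering problem is nonconvex even when every client's loss is convex.

Work on learning under competition gives little reason to expect that clients will solve it themselves. Natural dynamics converge to stationary points whose quality depends on the initialization (Dean et al., 2024; Su & Dean, 2024). Bose et al. (2024) obtain a logarithmic approximation of the global optimum, but a single provider must know the number of services and initialize all of them.

Anonymous (2026) identifies a further obstacle. In that paper, a client's reluctance to join a crowd $S$ is $b/|S|$, where $b$ is an autonomy parameter. Participation at a single server collapses when $b$ is large, and a budget can restore it. The paper proposes a multi-server framework and leaves its analysis open, because the choices and the models form a coupled, nonconvex process. The term $b/|S|$ is also the fair share of a fixed cost, and fair cost-sharing games can have equilibria $\Omega(N)$ times worse than optimal (Anshelevich et al., 2008).

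We ask when autonomous clients nevertheless organize themselves into nearly optimal federations. We study an asynchronous version of the multi-server framework, to which we add entry and retirement of servers. The answer depends on the lower tail of the autonomy distribution. If too few clients tolerate a small crowd, useful servers cannot grow. If too many do, redundant servers multiply. The two effects balance when the distribution has a finite, positive density at zero. Our main *contributions* are as follows:

- In Section 2, we formulate the dynamics. No participant knows the optimal number of servers or observes another client's loss.
- In Section 3, we prove a balance identity between loss and the number of servers, which replaces mixing-time analysis. For losses comparable to squared distances and fixed training and retirement rates, we then find the worst-case approximation ratio at every autonomy exponent $a$. The bounds match up to constants for $a\ge1$ and up to a logarithm for $a<1$.
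- In Section 4, we show that lottery rebates move any population with $a>1$ to the efficient exponent. For clients with a common level, deterministic nonincreasing prices cannot beat order $\sqrt N$.
- In Section 5, we treat clients whose autonomy levels never change, when $a=1$ and the model class is finite.

To our knowledge, these are the first global approximation guarantees for uncoordinated competition among learners, from arbitrary initial states and with arbitrarily placed client optima. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 PROBLEM FORMULATION

There are $N\ge2$ clients. Client $i$ has an excess loss $f_i(\theta)\ge0$ under model $\theta$. A *state* is a partition of the clients into nonempty crowds $S_j$, one per server. Each server has a model $\theta_j$ and is either *open* or *retired*. A server disappears when its last client leaves.

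Operating a server costs $b>0$, and its members share this cost equally. Let $K$ be the number of servers and $K^\circ$ the number of open ones. The total loss, the system cost and the global optimum are

$$\ell=\sum_j\sum_{i\in S_j}f_i(\theta_j),\qquad J=\ell+bK,\qquad \mathrm{OPT}=\inf_{\text{states}}J. \tag{1}$$

The state evolves in continuous time, driven by independent Poisson clocks.

1. **Revision.** At rate $1$, each client $i$ leaves its server and draws an *autonomy level* $\xi\in[0,1]$. Every remaining open server $j$ is an *option*, with loss $f_i(\theta_j)$ and size $|S_j\setminus\{i\}|+1$. Founding a new open server, trained on the client's own data, is an option with loss $0$ and size $1$. The client selects the option that minimizes
$$\text{loss}+\frac{\xi b}{\text{size}}, \tag{2}$$
breaking ties toward larger size.
2. **Training.** At rate $r\ge0$, each server updates its model.
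3. **Retirement.** At rate $\delta$, each open server retires. It accepts no further choices, and serves its members until their next revisions.

The product $\xi b$ plays the role of the individual autonomy parameter $b_i$ of Anonymous (2026). A client with small $\xi$ hardly minds a large share of the work, for instance because its device is idle. Retirement represents the deprecation of a service. We assume $\delta>0$ unless stated otherwise.

## 3 MULTI-SERVER ANALYSIS

### 3.1 Assumptions and Selection Rule Properties

**Assumption 1 (Loss Geometry).** *Models lie in a pseudometric space with distance $d$. There are points $x_i$ and a constant $\kappa\ge1$ such that $d(\theta,x_i)^2\le f_i(\theta)\le\kappa\,d(\theta,x_i)^2$.*

This holds for $\mu$-strongly convex, $L$-smooth losses with $\kappa=L/\mu$. It also holds for square-loss regression with arbitrary predictors, including neural networks, if the clients' feature distributions have densities in $[1,\kappa]$ with respect to a common measure. In that case $d$ is the $L^2$ distance between predictors. The points $x_i$ are unrestricted.

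**Assumption 2 (Training Error).** *Conditionally on the past, a founder $i$ obtains a model $\theta$ with $\mathbb E f_i(\theta)\le\varepsilon$. A training event at a server with crowd $S$ increases $\sum_{i\in S}f_i$ by at most $\varepsilon|S|$ in conditional expectation.*

Exact retraining satisfies the second condition. So does an averaged stochastic gradient step on $L$-smooth losses, with step size $\eta\le1/L$, gradient variance $\sigma^2$ and $\varepsilon\ge L\eta^2\sigma^2/2$.

**Assumption 3 (Autonomy Exponent).** *There are $a\in(0,\infty)$ and $A\ge1$ such that, at every revision and conditionally on the past,*
$$x^a/A\le\mathbb P(\xi\le x)\le Ax^a\qquad(0\le x\le1).$$
*We also allow $a=\infty$, meaning that $\xi\ge1/A$ almost surely.*

The law of $\xi$ may depend on the client and on the history. Uniform levels have $a=1$. A common autonomy parameter, $\xi\equiv1$, has $a=\infty$.

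In a given state, let $s_i(z)$ be the size of the option that client $i$ would select at level $z$. Let $v_i$ be the minimum of (2) at level $1$, and let $z_{ik}$ be the length of $\{z\in[0,1]:s_i(z)\le k\}$.

**Lemma 1 (Properties of the Selection Rule).** *The selected option has loss at most $v_i\le b$. If $\xi<z_{ik}$, it has size at most $k$. Moreover,*
$$v_i=b\int_0^1\frac{dz}{s_i(z)}=b\sum_{k\ge1}\frac{z_{ik}}{k(k+1)}. \tag{3}$$

By (3), a client can be poorly served only if it would select a small server on a substantial range of levels. Dissatisfaction therefore makes small servers grow.

### 3.2 Balance between Loss and Entry

For uniform levels this relation is exact. Let $H_n=\sum_{k\le n}1/k$, and let $\Psi=\sum_jH_{|S_j|}$.

**Theorem 1 (Balance Identity).** *Let the levels be independent and uniform on $[0,1]$. For arbitrary nonnegative losses and all $\delta,r\ge0$,*
$$\mathbb E\int_0^T\sum_iv_i\,dt=b\,\mathbb E\int_0^TK\,dt+b\,\mathbb E[\Psi(T)-\Psi(0)].$$
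*Under Assumption 2, it follows that*
$$\frac1T\,\mathbb E\int_0^T\ell\,dt\le\frac bT\,\mathbb E\int_0^TK\,dt+(1+r)N\varepsilon+\frac{bN+\ell(0)}T .$$

Thus a market with uniform levels cannot persistently combine few servers with high loss. It could still have too many servers, and Assumption 1 rules this out. Define

$$m=\frac{\mathrm{OPT}+N\varepsilon}{b}\ge1,\qquad \nu=\begin{cases}m,&a\ge1,\\ N^{1-a}m^a,&a<1.\end{cases}$$

Throughout, $C$ and $c$ denote positive constants that depend only on $a,A,\kappa,\delta,r$. The meaning of "large $N$" depends only on the same parameters.

**Lemma 2 (Entry Bound).** *Under Assumptions 1–3 with $a<\infty$, every initial state satisfies $\mathbb EK^\circ(t)\le Ne^{-\delta t}+C\nu$ for all $t\ge0$.*

### 3.3 The Critical Autonomy Exponent

Define the *price of autonomy*

$$P_a(N)=\begin{cases}N^{1-a},&0<a<1,\\ \ln N,&a=1,\\ N^{1-1/a},&1<a\le\infty.\end{cases}$$

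**Theorem 2 (Global Approximation Bound).** *Under Assumptions 1–3 with $a\ge1$, for every initial state and every*
$$t\ge t_0:=\delta^{-1}\ln N+\ln\big(N+\ell(0)/b\big),$$
*we have*
$$\mathbb EJ(t)\le C\,P_a(N)\,(\mathrm{OPT}+N\varepsilon).$$
*For $a<1$, the same bound holds with an additional factor $\ln N$.*

Each client makes one decision per unit time on average. At $a=1$, logarithmically many decisions per client therefore bring the expected cost within a logarithmic factor of the global optimum, up to training error. It remains there at all later times, whether the system starts as a monopoly or fully fragmented.

Call an instance *quadratic* if $f_i(\theta)=\|\theta-x_i\|^2$ on a Euclidean space and $\varepsilon=0$.

**Theorem 3 (Lower Bound).** *For every $a\in(0,\infty]$ and all large $N$, there is a quadratic instance on which*
$$\mathbb EJ(t)\ge c\,P_a(N)\,\mathrm{OPT}\qquad\text{for all }t\ge\delta^{-1}\ln(2N)+3 .$$
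*This holds for every initial state, every training rule satisfying Assumption 2, and all levels satisfying Assumption 3. For $a\ge1$, the instance has two client types on a line, and the bound holds for the loss $\ell$ alone.*

The two polynomial regimes have different causes. For $a>1$, half of the clients often use the wrong model, because a better server takes too long to start. For $a<1$, about $N^{1-a}$ clients found their own servers although one server would suffice.

We next show that retirement cannot be dropped, and that logistic choice noise is no substitute for diverse levels.

**Proposition 1 (No Retirement).** *Let $\delta=0$ and let $N$ be a perfect square. There are a quadratic instance and an initial state such that $J(t)\ge\frac12\sqrt N\,\mathrm{OPT}$ for all $t$, whatever the levels.*

**Proposition 2 (Logistic Selection).** *Let $\xi\equiv1$, and let clients select options with probability proportional to $\exp(-(\mathrm{loss}+b/\mathrm{size})/\tau)$. Suppose that all models stay in the convex hull of the points $x_i$. For all large $N$, there is a quadratic instance on which*
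$$\mathbb EJ(t)\ge c\,\frac N{\ln N}\,\mathrm{OPT}$$
*for every temperature $\tau>0$ and all $t\ge\delta^{-1}\ln(4N)+2$.*

This rule is the multi-option analogue of the participation probability $1/(1+e^{b/|S|})$ of Anonymous (2026).

## 4 SERVER INCENTIVE POLICIES

A population with $a>1$ has too few early adopters. We compare two ways of spending a budget to correct this.

Under a *lottery rebate*, a revising client first draws an independent uniform $U\in[0,1]$. Whichever server it selects, including a new one, absorbs the fraction $1-U$ of its share $b/|S|$. The client then acts at level $U\xi$. A server absorbs at most $b$ in total, whatever its size. The cost $J$ already counts this expense, since it charges $b$ per server regardless of who pays.

Under a *deterministic price*, clients with $\xi\equiv1$ minimize $\mathrm{loss}+\pi(\mathrm{size})$, with ties broken as before. Here $\pi(n)=b/n-w(n)$ is the share net of a reward $w(n)$.

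**Theorem 4 (Lotteries versus Deterministic Prices).**

*(i) Under Assumptions 1–3 with $1<a\le\infty$, the lottery rebate gives $\mathbb EJ(t)\le C\ln N\,(\mathrm{OPT}+N\varepsilon)$ for every initial state and all $t\ge t_0$.*

*(ii) For all large $N$ and every nonincreasing deterministic price $\pi$, there are a quadratic instance and an initial state with $\mathbb EJ(t)\ge c\sqrt N\,\mathrm{OPT}$ for all $t\ge\delta^{-1}\ln(2N)+3$.*

The price in (ii) may depend on $N$ and use an unlimited budget, but it treats all clients alike. The lottery needs no knowledge of $N$, of $a$, or of the data.

## 5 EXTENSION TO PERSISTENT AUTONOMY LEVELS

So far, levels have been redrawn at each decision. We now let each client keep one level forever, so that it is an exact best responder with fixed preferences. The state is then correlated with the levels, and the proof of Theorem 1 no longer applies. A concentration bound that is uniform over all sets of open servers takes its place.

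**Theorem 5 (Persistent Levels).** *Let $\xi_1,\dots,\xi_N$ be drawn once, independently, from a law with exponent $a=1$. Suppose that Assumptions 1 and 2 hold, the latter conditionally on the levels. Suppose also that all models used lie in a finite set $\Theta$, and that $\Theta$ and the initial state are fixed before the levels are drawn. Then, for all $t\ge t_0$,*
$$\mathbb EJ(t)\le C\ln(N|\Theta|)\,(\mathrm{OPT}+N\varepsilon).$$

With exact founders and no further training, $|\Theta|\le2N$ and the ratio is $O(\log N)$. For models stored in $B$ bits, it is $O(B+\log N)$.

## 6 CONCLUSION

In the model studied here, the efficiency of competition depends on how often clients are nearly indifferent to crowd size. Exponent one gives a logarithmic approximation of the global optimum, and every other exponent incurs a polynomial worst-case loss. A lottery supplies the right exponent when early adopters are too rare.

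Our results bound the expected cost. They do not establish mixing, and they do not cover synchronous choices among a fixed set of servers. They also require that a founder can fit its own data to accuracy $\varepsilon$: the proved gains come from entry and selection, and later training need only do little harm. The logarithmic gap for $a<1$ and the dependence on $|\Theta|$ in Theorem 5 remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Distributed learning under autonomous client participation. Under review at ICLR 2027, 2026.

E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing*, 2008.

M.-F. Balcan, A. Blum, and Y. Mansour. Circumventing the price of anarchy: Leading dynamics to good behavior. *SIAM Journal on Computing*, 2013.

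A. Bose, M. Curmei, D. L. Jiang, J. Morgenstern, S. Dean, L. J. Ratliff, and M. Fazel. Initializing services in interactive ML systems for diverse users. In *NeurIPS*, 2024.

M. Charikar, H. Karloff, C. Mathieu, J. Naor, and M. Saks. Online multicast with egalitarian cost sharing. In *SPAA*, 2008.

S. Chawla, J. Naor, D. Panigrahi, M. Singh, and S. W. Umboh. Timing matters: Online dynamics in broadcast games. arXiv:1611.07745, 2016.

S. Dean, M. Curmei, L. J. Ratliff, J. Morgenstern, and M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. In *AISTATS*, 2024.

K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. In *AAAI*, 2021a.

K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. In *NeurIPS*, 2021b.

M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 1978.

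T. D. Hansen and O. A. Telelis. On pure and (approximate) strong equilibria of facility location games. arXiv:0809.4792, 2008.

B. Kulis and M. I. Jordan. Revisiting k-means: New algorithms via Bayesian nonparametrics. In *ICML*, 2012.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

A. Meyerson. Online facility location. In *FOCS*, 2001.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

A. Narang, S. Dean, L. J. Ratliff, and M. Fazel. Dynamics of learning under user choice: Overspecialization and peer-model probing. arXiv:2602.23565, 2026.

J. Rohlfs. A theory of interdependent demand for a communications service. *Bell Journal of Economics and Management Science*, 1974.

R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

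J. Su and S. Dean. Learning from streaming data when users choose. In *ICML*, 2024.

## A RELATED WORK

**Learning under competition.** Dean et al. (2024) and Su & Dean (2024) study stability and convergence for a fixed set of learners. Narang et al. (2026) show that such learners can overspecialize, and bound an individual learner's population risk when it can probe its peers. Bose et al. (2024) prove a global $O(\log k)$ guarantee for a centralized initialization of $k$ services. Their benchmark fixes $k$, whereas ours charges for each server. Donahue & Kleinberg (2021a; 2021b) obtain a constant price of anarchy for federations when errors are averaged over a common prior on client parameters. In our setting, it matters which clients are similar.

**Dynamics of cost sharing.** With $\xi\equiv1$ and fixed models, rule (2) is best response in a facility location game with fair cost sharing. For quadratic losses, (1) is the objective of Kulis & Jordan (2012). Hansen & Telelis (2008) show that good equilibria exist in the metric case. In related network games, good outcomes are reached from an empty start when all arrivals precede all moves (Charikar et al., 2008), with central advice (Balcan et al., 2013), or with centrally scheduled moves (Chawla et al., 2016). Our guarantee uses random levels and retirement instead, and holds from any state.

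**Techniques.** Equation (3) is an instance of the envelope formula familiar from Myerson (1981). The function $\Psi$ is the harmonic part of the potential of Rosenthal (1973). Lemma 2 adapts the online facility location analysis of Meyerson (2001) to facilities that move and close. The observation that diverse thresholds can start an adoption cascade goes back to Rohlfs (1974) and Granovetter (1978).

## B MULTI-SERVER ANALYSIS

The *drift* of a quantity is its conditional expected rate of change. The total event rate is at most $N(1+r+\delta)$, so expected changes are integrals of expected drifts.

### B.1 Properties of the Selection Rule

*Proof of Lemma 1.* Let $V_i(z)$ be the minimum of (2) at level $z$. It is a minimum of finitely many increasing affine functions, so it is increasing, concave and piecewise linear. The founding option gives $V_i(0)=0$ and $v_i=V_i(1)\le b$. The selected loss is at most $V_i(\xi)\le v_i$.

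By the tie rule, the right derivative of $V_i$ is $b/s_i(z)$. Hence $s_i$ is nondecreasing, which proves the claim about $z_{ik}$. Integrating the derivative and using $1/s=\sum_{k\ge s}1/(k(k+1))$ gives (3). □

### B.2 Balance Identity

*Proof of Theorem 1.* A departure from server $j$ decreases $\Psi$ by $1/|S_j|$ and occurs at rate $|S_j|$. Departures therefore contribute $-K$ to the drift. The subsequent choice of client $i$ increases $\Psi$ by $1/s_i(\xi)$, whose mean is $v_i/b$ by (3). Training and retirement leave $\Psi$ unchanged. The drift of $\Psi$ is thus $\sum_iv_i/b-K$, which gives the identity.

By Lemma 1 and Assumption 2, a revision replaces the loss of client $i$ by a loss with mean at most $v_i+\varepsilon$. Training contributes at most $rN\varepsilon$ to the drift. Hence, for any law of the levels,

$$\operatorname{drift}(\ell)\le-\ell+\sum_iv_i+(1+r)N\varepsilon. \tag{4}$$

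Integrate (4), apply the identity, and use $0\le\Psi\le N$. □

### B.3 Entry Bound

*Proof of Lemma 2.* Fix a reference state with $K^*$ crowds $G$, models $\theta_G$ and cost $J^*$. We prove the bound with $J^*$ in place of OPT in the definitions of $m$ and $\nu$, and then let $J^*\downarrow\mathrm{OPT}$. For $i\in G$, define

$$u_i=d(x_i,\theta_G)^2,\qquad \rho_G^2=\varepsilon+\frac1{|G|}\sum_{i'\in G}f_{i'}(\theta_G),\qquad g(x)=\min(1,x)^a .$$

Both $\sum_iu_i$ and $\sum_G|G|\rho_G^2$ are at most $mb$, and $K^*\le\min(m,N)$. Using $g(x)\le x$ for $a\ge1$ and concavity for $a<1$, we obtain

$$\sum_ig(u_i/b)\le\nu,\qquad\sum_G|G|\,g(\rho_G^2/b)\le\nu,\qquad K^*\le\nu. \tag{5}$$

Note also that $g(\lambda x)\le\lambda^ag(x)$ for $\lambda\ge1$.

Let $R_G$ be the distance from $\theta_G$ to the nearest open model, or $\infty$ if there is none. Call $G$ *covered* if $R_G\le3\rho_G$. Let $Z$ be the number of uncovered reference crowds.

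**Rate of entry.** The count $K^\circ$ increases only when the founder was not the sole member of an open server. Such a client $i\in G$ has every open server $j$ available, at size at least $2$. It can found only if $\xi b\le f_i(\theta_j)+\xi b/2$ for all open $j$. By Assumption 1 and the triangle inequality, this requires

$$\xi\le4\kappa(u_i+R_G^2)/b\le8\kappa\max(u_i,R_G^2)/b. \tag{6}$$

The clients of $G$ therefore increase $K^\circ$ at rate at most

$$A(8\kappa)^a\Big(\sum_{i\in G}g(u_i/b)+|G|\,g(R_G^2/b)\Big). \tag{7}$$

If $G$ is covered, then $g(R_G^2/b)\le9^ag(\rho_G^2/b)$.

**Rate of covering.** Call $i\in G$ *central* if $u_i\le2\rho_G^2$. At least half of $G$ is central, by Markov's inequality. If $G$ is uncovered, the point $x_i$ of a central client is at distance at least $R_G-\sqrt2\rho_G\ge R_G/2$ from every open model. That client founds whenever $\xi<R_G^2/(4b)$.

With probability at least $1/2$, the new model is within $\sqrt{2\varepsilon}\le\sqrt2\rho_G$ of $x_i$, and then it covers $G$. An uncovered $G$ thus becomes covered at rate at least

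$$\frac{|G|}{4A}\,g\Big(\frac{R_G^2}{4b}\Big)\ge\frac{|G|\,g(R_G^2/b)}{4^{a+1}A}. \tag{8}$$

**Rate of uncovering.** If $G$ is covered, fix a server that covers it. Coverage can be lost only if this server retires, trains, or loses its sole member. These events have total rate at most $1+\delta+r$.

Set $\Gamma=4A^2(32\kappa)^a$. For an uncovered $G$, $\Gamma$ times the rate (8) cancels the last term of (7). Using (5) and $Z\le K^*$,

$$\operatorname{drift}(K^\circ+\Gamma Z)\le-\delta K^\circ+\Gamma(1+\delta+r)\nu+A(8\kappa)^a(1+9^a)\nu\le-\delta(K^\circ+\Gamma Z)+C\nu .$$

Initially $K^\circ+\Gamma Z\le N+\Gamma\nu$, and Grönwall's inequality completes the proof. □

### B.4 Global Approximation Bound

*Proof of Theorem 2.* For $a=\infty$, the claim follows from (4), $v_i\le b$, $K\le N$ and $\mathrm{OPT}\ge b$.

Let $a<\infty$ and $t_1=\delta^{-1}\ln N$. By Lemma 2, $\mathbb EK^\circ(s)\le\bar K:=1+C\nu$ for all $s\ge t_1$. Fix $t\ge t_0$.

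**Number of servers.** A retired server survives for time $u$ only if one of its members does not revise. This has probability at most $\min(1,Ne^{-u})$. Servers already retired at time $t_1$ contribute at most $Ne^{-(t-t_1)}\le1$ to $\mathbb EK(t)$ in total. Therefore

$$\mathbb EK(t)\le\bar K+1+\delta\bar K\int_0^\infty\min(1,Ne^{-u})\,du\le C\bar K\ln N. \tag{9}$$

**Flow into small servers.** Write $\langle X\rangle=\mathbb E\int_{t_1}^te^{-(t-s)}X(s)\,ds$. Let $F_k$ be the total rate at which clients select options of size at most $k$, and define

$$Y_k=\sum_{j\text{ open}}\min(|S_j|,k)\le kK^\circ .$$

Each such selection increases $Y_k$ by one. Departures decrease it at rate $\sum_{j\text{ open},\,|S_j|\le k}|S_j|\le Y_k$, and retirements contribute drift $-\delta Y_k$. Hence $\operatorname{drift}(Y_k)\ge F_k-(1+\delta)Y_k$. Multiplying by $e^{-(t-s)}$ and integrating gives

$$\langle F_k\rangle\le\mathbb EY_k(t)+\delta\langle Y_k\rangle\le(1+\delta)k\bar K. \tag{10}$$

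**Loss.** Integrate (4), using $v_i\le b$ on $[0,t_1]$. Since $t\ge t_0$, we have $e^{-t}\ell(0)+Nbe^{-(t-t_1)}\le b$, and so

$$\mathbb E\ell(t)\le b+(1+r)N\varepsilon+\Big\langle\sum_iv_i\Big\rangle. \tag{11}$$

Let $\bar a=\max(a,1)$ and $y=A(1+\delta)\bar K/N$. Lemma 1 and Assumption 3 give $\sum_iz_{ik}^{\bar a}\le\sum_iz_{ik}^a\le AF_k$. The functional $N^{-1}\langle\sum_i\cdot\rangle$ is integration against a measure of mass at most one. Hölder's inequality and (10) therefore give

$$N^{-1}\Big\langle\sum_iz_{ik}\Big\rangle\le\min\{1,(ky)^{1/\bar a}\}.$$

By (3),

$$\Big\langle\sum_iv_i\Big\rangle\le bN\sum_{k\ge1}\frac{\min\{1,(ky)^{1/\bar a}\}}{k(k+1)} .$$

For $a\le1$, splitting the sum at $k=N$ bounds this by $b(NyH_N+1)\le Cb\nu\ln N$. For $a>1$, the series $\sum_kk^{1/a-2}$ converges, and the bound is $CbNy^{1/a}\le CbN^{1-1/a}m$.

Combine these estimates with (9) and (11). For $a>1$ use $\ln N\le CN^{1-1/a}$, and for $a<1$ use $\nu\le N^{1-a}m$. □

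### B.5 Lower Bound

The *two-point instance* with parameter $\gamma$ is the quadratic instance with $\lfloor N/2\rfloor$ clients at $0$ and the rest at $\sqrt\gamma$. It has $\mathrm{OPT}\le2b$. Put $k_0=\lfloor N/64\rfloor$.

**Lemma 3 (Lock-in).** *In the two-point instance, let revising clients minimize loss plus a possibly random price that is nonincreasing in size, with ties broken toward larger size. Suppose that, whenever a client has an option of loss at most $\gamma$ and size at least $N/32$, it selects size $k\le k_0$ with conditional probability at most $q_k>0$. If*
$$\sum_{k\le k_0}\frac1{Nq_k}\ge4,$$
*then $\mathbb E\ell(t)\ge cN\gamma$ for all large $N$, every initial state, and all $t\ge\delta^{-1}\ln(2N)+3$.*

*Proof.* Call a server *fresh* if it is open, was founded after time $0$, and has had no training event. Its model is its founder's location. Each location has at most one fresh server. Indeed, a client at that location prefers it to founding, unless the client was its sole member, in which case the server has disappeared.

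We may therefore give each location one training clock and one retirement clock, which act on its fresh server when there is one. Call these four clocks the *location clocks*. To each ring of a location's training clock, and to each initially open server, attach an independent exponential lifetime of rate $\delta$. This lifetime is the time until the corresponding non-fresh server retires.

Let $s=t-3$. We describe three successive events, each with conditional probability bounded below.

*Step 1.* At time $s$, the number of unexpired lifetimes from training rings is Poisson with mean at most $2r/\delta$. Independently, all initial lifetimes have expired with probability at least $1-Ne^{-\delta s}\ge1/2$. With probability at least $e^{-2r/\delta}/2$, every open server at time $s$ is therefore fresh.

*Step 2.* With probability $e^{-2(\delta+r)}(1-o(1))$, no location clock rings in $(s,s+1]$ and at least $N/2$ clients revise in that interval. These clients all belong to fresh servers at time $s+1$. One fresh server, the *leader*, then has at least $N/4$ members. Let $x$ be the other location.

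*Step 3.* With probability $\delta e^{-4(\delta+r)}$, the only ring of a location clock in $(s+1,s+3]$ is one ring of the retirement clock of $x$, at some time $s'\le s+2$. Condition on this event and on $s'$. Since $e^{-2}/4>1/32$ and $(1-e^{-1})/2>1/4$, both of the following hold with probability $1-o(1)$:

- At least $N/32$ members of the leader do not revise in $(s+1,s+3]$.
- At least $N/4$ clients located at $x$ revise in $(s+2,s+3]$.

Let $M(u)$ be the largest size of a fresh server at $x$ during $[s',u]$, so $M(s')=0$. Stop at time $t$, when $M$ reaches $k_0$, or when the leader falls below $N/32$ members, whichever comes first. Before stopping, $M$ jumps from $k-1$ to $k$ at rate at most $Nq_k$. Hence

$$\sum_{k\le M(u)}\frac1{Nq_k}-(u-s')$$

is a stopped supermartingale that starts at zero. Since $t-s'\le2$, the probability of stopping with $M=k_0$ is at most $2/4$.

With conditional probability at least $1/2-o(1)$, both listed events hold and $M(t)<k_0$. Each client who revised after $s+2$ then belongs either to the leader or to the fresh server at $x$. So at least $N/4-N/64$ clients located at $x$ belong to the leader, and each has loss $\gamma$. □

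*Proof of Theorem 3.* **Case $a\ge1$.** In the situation of Lemma 3, selecting size $k\le k_0$ under (2) requires

$$\xi b/k\le\gamma+32\xi b/N\le\gamma+\xi b/(2k),$$

and hence $\xi\le2\gamma k/b$. For finite $a$, take

$$q_k=A\Big(\frac{2\gamma k}b\Big)^a,\qquad\gamma=\frac b2\Big(\frac1{4AN}\sum_{k\le k_0}k^{-a}\Big)^{1/a}.$$

Then $\sum_{k\le k_0}1/(Nq_k)=4$ and $N\gamma\ge cbP_a(N)$. For $a=\infty$, take $\gamma=b/(4A)$. Size $1$ is then never selected in that situation, so we may use $q_1=1/(4N)$ and $q_k=1$ for $k>1$. In both cases Lemma 3 gives the claim.

**Case $a<1$.** Let $x_i=\sqrt{b/N}\,e_i\in\mathbb R^N$, where $e_i$ are the standard basis vectors. One server at the origin shows that $\mathrm{OPT}\le2b$.

A model has loss below $b/(2N)$ for at most one client. Hence at least $N-K^\circ$ clients would found whenever $\xi<1/(2N)$. By Lemma 2, $\mathbb EK^\circ(s)\le1+CN^{1-a}\le N/2$ for $s\in[t-1,t]$ and large $N$. Clients whose most recent revision was a founding belong to distinct servers. Therefore

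$$\mathbb EK(t)\ge\int_{t-1}^te^{-(t-s)}\,\frac N2\cdot\frac{(2N)^{-a}}A\,ds\ge cN^{1-a}.\qquad\square$$

### B.6 No Retirement

*Proof of Proposition 1.* Write $N=n^2$. For each $j\le n$, place $n$ clients at $\sqrt{b/N}\,e_j$ and give them an open server with exactly that model.

Switching servers adds loss $2b/N$ and saves at most $b/n-b/(n+1)<b/N$. Founding is never better than staying. Training preserves zero loss because $\varepsilon=0$. The state therefore never changes, and $J=bn$. One server at the origin costs $2b$. □

### B.7 Logistic Selection

*Proof of Proposition 2.* Use the two-point instance with $\gamma=b/(8\ln N)$. All losses lie in $[0,\gamma]$.

Define the *charge* of a revision to be $b$ for founding and the selected loss otherwise. For any common option, the charges of two clients at opposite locations sum to at least $\gamma/2$. Let $I(s)$ be the sum over clients of the expected charge of a revision at time $s$. A charge remains part of $J$ at least until the client revises or its server trains. Hence

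$$\mathbb EJ(t)\ge e^{-(1+r)}\int_{t-1}^t\mathbb EI(s)\,ds,$$

and it suffices to show that $\mathbb EI(s)\ge cN\gamma$ on this interval.

**Case $\tau\ge\gamma$.** Two clients in retired servers have the same options with the same sizes. Their choice probabilities differ by a factor of at most $e^2$. If they are at opposite locations, their expected charges sum to at least $e^{-2}\gamma/2$.

Let $X$ and $X'$ count the clients in retired servers at the two locations. Any given pair is in retired servers at time $s$ with probability at least $e^{-2}(1-e^{-\delta})^2$: it suffices that neither client revises in $(s-1,s]$ and that their servers are retired by time $s$. Thus $\mathbb E\min(X,X')\ge\mathbb E[XX']/N\ge cN$. Pairing these clients gives the claim.

**Case $\tau<\gamma$.** A client with an open server available founds with probability at most $e^{-(b/2-\gamma)/\tau}\le N^{-2}$. The drift of $(K^\circ-1)_+$ is therefore at most $1/N-\delta(K^\circ-1)_+$. For large $N$,

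$$\mathbb P(K^\circ(s)\ge2)\le Ne^{-\delta s}+\frac1{\delta N}\le\frac12 .$$

If $K^\circ=0$, every charge is $b$. If the only open model is $\theta$, the charge of client $i$ is at least $f_i(\theta)$. In both cases $I(s)\ge\lfloor N/2\rfloor\gamma/2$. □

## C SERVER INCENTIVE POLICIES

*Proof of Theorem 4.* (i) Since $\xi\le1$, conditionally on the past,

$$x\le\mathbb P(U\xi\le x)\le x\,\mathbb E[1/\xi]\qquad(0\le x\le1).$$

For finite $a>1$, $\mathbb E[1/\xi]\le1+\int_1^\infty Au^{-a}\,du=1+A/(a-1)$. For $a=\infty$, $\mathbb E[1/\xi]\le A$. The effective level has exponent $1$, and Theorem 2 applies.

(ii) Put $\gamma=b/\sqrt N$ and $\Delta=\pi(1)-\pi(\lceil N/32\rceil)$.

If $\Delta>\gamma$, use the two-point instance. A client with an option of loss at most $\gamma$ and size at least $N/32$ never founds. Lemma 3, with $q_1=1/(4N)$ and $q_k=1$ for $k>1$, gives $\mathbb E\ell(t)\ge cb\sqrt N$, while $\mathrm{OPT}\le2b$.

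If $\Delta\le\gamma$, let $x_i=\sqrt\gamma\,e_i$, and start each client alone with its exact model. Joining another client adds loss $2\gamma$ and saves $\pi(1)-\pi(2)\le\Delta\le\gamma$. Every client therefore stays alone with its exact model. Thus $J=bN$, while $\mathrm{OPT}\le b+N\gamma\le2b\sqrt N$. □

## D EXTENSION TO PERSISTENT AUTONOMY LEVELS

We prove Theorem 5 by replacing the two uses of Assumption 3, in Appendices B.3 and B.4.

### D.1 Entry Bound

We keep the notation of Appendix B.3. For a reference crowd $G$ of size $n$, define

$$X(y)=\#\{i\in G:\xi_i\le32\kappa y\},\qquad X'(y)=\#\{i\in G\text{ central}:\xi_i<y\}.$$

Let $\Gamma'=512\kappa A^2$ and $D_G=\sup_{0<y\le\infty}(X(y)-\Gamma'X'(y))_+$. We claim that $\mathbb ED_G\le C$.

For $y>1$, we have $X'(y)\ge n/2$, so the difference is negative. For $y\le1/n$, it is at most $X(1/n)$, whose mean is at most $32\kappa A$. The remaining values lie in intervals $[y_l,2y_l]$ with $y_l=2^l/n\le1$ and $l\ge0$. Put $\mu_l=64\kappa A2^l$. Then $\mathbb EX(2y_l)\le\mu_l$ and $\mathbb EX'(y_l)\ge2^l/(2A)$. On the $l$-th interval,

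$$(X(y)-\Gamma'X'(y))_+\le(X(2y_l)-2\mu_l)_++2\mu_l\,\mathbf 1\{X'(y_l)<2^l/(4A)\}.$$

The first term has mean at most $\mathbb Ee^{X(2y_l)-2\mu_l}\le e^{-(3-e)\mu_l}$. By the Chernoff bound, the second has mean at most $2\mu_l\exp(-2^l/(16A))$. Both are summable in $l$, which proves the claim.

Now condition on the levels, and put $y=R_G^2/(4b)$. By (6), the clients of $G$ increase $K^\circ$ at rate at most

$$B_G+X(y)\,\mathbf 1\{G\text{ uncovered}\},\qquad B_G=\#\{i\in G:\xi_i\le8\kappa\max(u_i,9\rho_G^2)/b\}.$$

An uncovered $G$ becomes covered at rate at least $X'(y)/2$. Hence

$$\operatorname{drift}(K^\circ+2\Gamma'Z)\le-\delta(K^\circ+2\Gamma'Z)+CK^*+\sum_G(B_G+D_G).$$

The last sum does not depend on time, and its mean is at most $80\kappa Am+CK^*\le Cm$. Applying Grönwall's inequality and then averaging over the levels gives $\mathbb EK^\circ(s)\le\bar K:=1+Cm$ for $s\ge t_1$. Inequalities (9), (10) and (11) now hold with the same proofs.

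### D.2 Loss Bound

The *menu* $\mathcal M\subseteq\Theta\times\{1,\dots,N\}$ is the set of pairs $(\theta_j,|S_j|)$ of open servers. Define $v_i(\mathcal M)$ and $z_{ik}(\mathcal M)$ as in Section 3.1, but for an outsider. Its options are founding and, for each $(\theta,n)\in\mathcal M$, an option with loss $f_i(\theta)$ and size $n+1$. Lemma 1 applies to these quantities.

The true options differ only at the client's own server, whose size is $n$ rather than $n+1$, and which is absent if $n=1$. Since $1/n\le2/(n+1)$ and founding is always available, $v_i\le2v_i(\mathcal M)$.

Let $W_k(\mathcal M)=\#\{i:\xi_i<z_{ik}(\mathcal M)\}$. Consider a client counted here that does not belong to an open server with at most $k$ members. Its outsider choice has size at most $k$ and is truly available. By the tie rule, that choice is strictly cheaper than every outsider option of size greater than $k$. The true options are no cheaper than their outsider counterparts, so its true choice also has size at most $k$. At most $Y_k$ clients were excluded. For the current menu, therefore,

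$$W_k(\mathcal M)\le F_k+Y_k. \tag{12}$$

For any fixed menu, independence of the levels gives $\mathbb Ee^{-W_k(\mathcal M)}\le\exp\big(-\sum_iz_{ik}(\mathcal M)/(2A)\big)$. Let $Q=2N|\Theta|$, so that $\sum_{\mathcal M}Q^{-|\mathcal M|}\le2$. Define

$$D=\ln\Big(1+\sum_{k\le N}\sum_{\mathcal M}Q^{-|\mathcal M|}\exp\Big(\frac1{2A}\sum_iz_{ik}(\mathcal M)-W_k(\mathcal M)\Big)\Big).$$

By Jensen's inequality, $\mathbb ED\le\ln(1+2N)$. Every summand is at most $e^D$, and the current menu has $|\mathcal M|\le K^\circ$. With (12), this gives, at all times and for all $k\le N$,

$$\sum_iz_{ik}(\mathcal M)\le2A\big(F_k+Y_k+K^\circ\ln Q+D\big).$$

By (10), $\langle\sum_iz_{ik}(\mathcal M)\rangle\le C\bar K(k+\ln Q)$. Insert this into (3), using $z_{ik}\le1$ for $k>N$:

$$\Big\langle\sum_iv_i\Big\rangle\le2b\Big(1+C\bar K\sum_{k\le N}\frac{k+\ln Q}{k(k+1)}\Big)\le Cbm\ln(N|\Theta|).$$

Together with (9) and (11), this proves Theorem 5. □
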